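\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A short proof for the optimality regions of rhombic designs]{A short proof for the optimality regions of rhombic designs in multiple regression with correlated random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the characterization of $D$-optimal rhombic designs due to Gra{\ss}hoff, Holling, R\"ottger and Schwabe. We expand the sensitivity function in three non-negative quadratics, which settles vertex designs and designs with interior points in one argument. The polynomial that separates the two types then comes from the monotonicity of one function, without computer algebra. The same expansion proves their conjecture on the existence of optimal rhombic designs.
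\end{abstract}

\maketitle

\section{Introduction}
When the coefficients of a regression vary between subjects and each subject is observed once, the variance of an observation depends on the experimental setting. Extreme settings are then no longer automatically the most informative. Gra{\ss}hoff, Doebler, Holling and Schwabe \cite{GDHS} derived $D$-optimal designs for such models, including multiple regression with uncorrelated coefficients, and Gaffke, Gra{\ss}hoff and Schwabe \cite{GGS} studied their numerical computation. Equi-correlated slopes were treated by Gra{\ss}hoff, Holling, R\"ottger and Schwabe \cite{GHRS}, who introduced rhombic designs. Their main result consists of two optimality criteria, one for rhombic vertex designs and one for designs with an interior point \cite[Theorems 4.1 and 4.4]{GHRS}, and of a quadratic polynomial in the covariance parameters whose sign separates the two types \cite[Corollaries 4.2 and 4.5]{GHRS}. They prove the first criterion by a case distinction on the supporting orbits and the second by a recursion over affine subspaces. The sign condition for vertex designs rests on a solution in radicals found with \textsc{Mathematica}. We know of no other proof.

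In the present note we derive all four statements from a single criterion. Section~\ref{s:setup} recalls the equivalence theorem, which is our only tool, and Section~\ref{s:model} expands the sensitivity function in three non-negative quadratics. Section~\ref{s:main} shows that two of the three coefficients vanish and deduces the four statements. Section~\ref{s:more} is not needed for this proof. It extends the sign condition to the one orbit left out in \cite{GHRS} and proves \cite[Conjecture 6.1]{GHRS}. Section~\ref{s:discussion} compares the proofs and says which ideas are borrowed.

\section{General setup}\label{s:setup}
Let $Y_i=f(x_i)^Tb_i$ be independent observations at settings $x_i$ in a compact region $\X$, where $f$ consists of $p$ continuous, linearly independent functions. The random coefficients $b_i$ have unknown mean and known dispersion matrix $D$, with any observational error absorbed in the intercept. The variance $\sigma^2(x)=f(x)^TDf(x)$ is assumed to be positive on $\X$. A \emph{design} $\xi$ is a probability measure on $\X$ with finitely many support points, its \emph{design points}. It is \emph{$D$-optimal} if it maximizes the determinant of
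\[
M(\xi)=\sum_x\xi(x)\,\frac{f(x)f(x)^T}{\sigma^2(x)} .
\]
These matrices form a compact convex set with a non-singular member, so $D$-optimal designs exist and their information matrices are non-singular. As in \cite{GHRS} we put
\[
\Gamma(\xi)=pD-M(\xi)^{-1},\qquad \psi(x;\xi)=f(x)^T\Gamma(\xi)f(x).
\]
Any statement about $\Gamma(\xi)$ includes that $M(\xi)$ is non-singular. We drop $\xi$ from the notation when it is clear. The following theorem is classical \cite{KW,Silvey}, and we recall its proof for completeness.

\begin{thm}[Kiefer--Wolfowitz]\label{t:KW}
A design is $D$-optimal if and only if $\psi\ge0$ on $\X$, and then $\psi$ vanishes at its design points. All $D$-optimal designs have the same information matrix.
\end{thm}

\begin{proof}
The function $\log\det$ is strictly concave, which gives uniqueness. Its derivative at $M(\xi)$ towards the one-point design at $x$ is $-\psi(x)/\sigma^2(x)$, which gives the criterion. Finally $\sum_x\xi(x)\psi(x)/\sigma^2(x)=p-\tr(M^{-1}M)=0$, so if $\psi\ge0$, every term is zero.
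\end{proof}

\section{Multiple linear regression}\label{s:model}
From now on $K\ge2$, $p=K+1$, $\X=[-1,1]^K$ and $f(x)=(1,x_1,\dots,x_K)^T$. Thus a symmetric matrix $A$ is determined by the polynomial $f^TAf$, and $M(\xi)$ is non-singular exactly when no affine hyperplane contains all design points. With $\one=(1,\dots,1)^T\in\RR^K$, the dispersion matrix is
\begin{equation}\label{eq:D}
D=\begin{pmatrix}d_0&0\\0&(d_1-d_2)I_K+d_2\one\one^T\end{pmatrix}.
\end{equation}
Its lower block has the eigenvalue $a=d_1-d_2$ on $\one^\perp$ and the eigenvalue $b=d_1+(K-1)d_2$ on $\one$. We admit the whole model cone of \cite{GHRS}, that is, $d_0,d_1>0$ and $a,b\ge0$.

\subsection{Rhombic designs}
Let $\tilde K=\lfloor K/2\rfloor$. For $0\le\ell\le\tilde K$ and $0<t\le1$, the orbit $\mathcal O_\ell(t)$ consists of the points of $\{-t,t\}^K$ with $\ell$ or $K-\ell$ negative coordinates.

\begin{defn}
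A \emph{rhombic design} is a mixture of the uniform designs on $\mathcal O_0(t_0),\dots,\mathcal O_{\tilde K}(t_{\tilde K})$, where zero weights are allowed. A \emph{vertex design} is a design supported on $\{-1,1\}^K$. We call a vertex $x$ \emph{unbalanced} if $|x_1+\dots+x_K|\ge2$, or equivalently if $x\notin\mathcal O_{\tilde K}(1)$.
\end{defn}

\subsection{Three quadratics}
With $\bar x=(x_1+\dots+x_K)/K$, define
\[
q_0(x)=1-\frac{\|x\|^2}{K},\qquad
q_1(x)=\frac{\|x\|^2}{K}-\bar x^2=\frac1K\sum_{k=1}^K(x_k-\bar x)^2,\qquad
q_2(x)=\bar x^2 .
\]
These functions are non-negative on $\X$. There $q_0$ vanishes exactly at the vertices, $q_1$ on the line $\RR\one$, and $q_2$ on the hyperplane $\one^\perp$. We have $q_0=f^TJf$ for
\[
J=\begin{pmatrix}1&0\\0&-\frac1KI_K\end{pmatrix}.
\]

\begin{lemma}\label{l:expansion}
For a $D$-optimal design, $M$ and $\Gamma$ have the pattern \eqref{eq:D}, and there are real numbers $c_0\ge0$, $c_1$ and $c_2\ge0$ such that
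\begin{equation}\label{eq:expansion}
\psi=c_0q_0+c_1q_1+c_2q_2=c_0+(c_1-c_0)\frac{\|x\|^2}{K}+(c_2-c_1)\bar x^2 .
\end{equation}
\end{lemma}

\begin{proof}
Coordinate permutations and the map $x\mapsto-x$ preserve $\X$ and $\sigma^2$. Applied to a design, they conjugate $M$ by a signed permutation matrix and so preserve optimality. The unique optimal $M$ is therefore fixed by these conjugations, and so is $\Gamma$. This is the pattern \eqref{eq:D}. Hence $\psi$ lies in the span of $1,\|x\|^2,\bar x^2$, which is the span of $q_0,q_1,q_2$. Finally, $c_0=\psi(0)\ge0$ and $c_2=\psi(\one)\ge0$.
\end{proof}

\section{Rhombic Designs and the Equivalence Theorem}\label{s:main}

\subsection{One criterion for both types of design}

\begin{thm}\label{t:main}
Let $\xi$ have a design point $z$ that is an interior point of $\X$ or an unbalanced vertex. Then $\xi$ is $D$-optimal if and only if $\Gamma(\xi)=\gamma J$ for some $\gamma\ge0$.
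\end{thm}

\begin{proof}
``$\Leftarrow$'' We have $\psi=\gamma q_0\ge0$ on $\X$.

``$\Rightarrow$'' Suppose that $c_1<0$. By \eqref{eq:expansion}, $\psi$ is then strictly decreasing in $\|x\|^2$ and strictly increasing in $\bar x^2$. If $z$ is interior, one of the two points $z\pm\varepsilon(1,-1,0,\dots,0)^T$, which lie in $\X$ for small $\varepsilon>0$, has larger norm and the same mean. If $z$ is an unbalanced vertex, reversing a coordinate of the majority sign keeps the norm and lowers the squared mean. Either move takes $\psi$ below $\psi(z)=0$, contrary to Theorem~\ref{t:KW}.

So all three terms $c_iq_i$ are non-negative on $\X$, and each of them vanishes at every design point. As the design points lie neither on a line nor in a hyperplane, $c_1=c_2=0$. Thus $\psi=c_0q_0$, that is, $\Gamma=c_0J$.
\end{proof}

The two criteria of Gra{\ss}hoff et al.\ are special cases.

\begin{cor}[{\cite[Theorems 4.1 and 4.4]{GHRS}}]\label{c:criteria}\leavevmode
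\begin{enumerate}
\item[(i)] Let $\xi$ be a rhombic vertex design which, if $K$ is odd, is not supported on $\mathcal O_{\tilde K}(1)$ alone. Then $\xi$ is $D$-optimal if and only if $\Gamma(\xi)=\operatorname{diag}(\gamma,-\gamma/K,\dots,-\gamma/K)$ with $\gamma\ge0$.
\item[(ii)] A design $\xi$ with an interior design point is $D$-optimal if and only if $\Gamma(\xi)=0$, that is, $M(\xi)=\frac1{K+1}D^{-1}$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Theorem~\ref{t:main} applies unless $K$ is even and the support lies in $\mathcal O_{\tilde K}(1)\subset\one^\perp$. In that case $M(\xi)$ is singular and both conditions fail. (ii) At an interior design point $z$ we have $q_0(z)>0$, so $\psi(z)=\gamma q_0(z)=0$ forces $\gamma=0$ in Theorem~\ref{t:main}.
\end{proof}

\subsection{The separating polynomial}
The polynomial found in \cite{GHRS} is
\[
\Delta=(d_1-d_2)\bigl(d_1+(K-1)d_2\bigr)-d_0\bigl(d_1+(K-2)d_2\bigr)
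=ab-\frac{d_0}{K}\bigl(a+(K-1)b\bigr).
\]

\begin{cor}\label{c:sign}
Let $\xi$ be $D$-optimal.
\begin{enumerate}
\item[(i)] If $\xi$ is a vertex design with an unbalanced design point, then $\Delta\le0$.
\item[(ii)] If $\xi$ has an interior design point, then $\Delta>0$.
\end{enumerate}
\end{cor}

\begin{proof}
If $ab=0$, then $\Delta\le0$, and case (ii) cannot occur because there $pD=M^{-1}$. So let $a,b>0$. By Theorem~\ref{t:main}, $M^{-1}=pD-\gamma J$, and $0\le\gamma<pd_0$ since this matrix is positive definite. The function
\[
h(u)=\tr\bigl(J(pD-uJ)^{-1}\bigr)=\frac1{pd_0-u}-\frac{K-1}{Kpa+u}-\frac1{Kpb+u}
\]
increases on $[0,pd_0)$ term by term, and
\[
h(0)=\frac{\Delta}{p\,d_0\,ab},\qquad h(\gamma)=\tr(JM)=\sum_x\xi(x)\frac{q_0(x)}{\sigma^2(x)} .
\]
In case (i) this gives $h(0)\le h(\gamma)=0$. In case (ii) we have $\gamma=0$, so $h(0)=h(\gamma)>0$.
\end{proof}

A rhombic vertex design supported on at least two orbits, or on one orbit with $\ell<\tilde K$, has an unbalanced design point. Hence (i) contains \cite[Corollary 4.2]{GHRS}, and (ii) contains \cite[Corollary 4.5]{GHRS}. This completes the proof of the main result of \cite{GHRS}.

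\begin{remark}
Corollary~\ref{c:criteria}(ii) does not depend on the pattern \eqref{eq:D}. For any $D$, an interior design point $z$ of an optimal design is a local minimum of the quadratic $\psi$ with value zero. So $\psi(z+y)=y^TAy$ with $A$ non-negative definite. The zero set $z+\ker A$ is an affine subspace containing all design points. It is therefore $\RR^K$, and $\Gamma=0$. The converse follows from Theorem~\ref{t:KW}.
\end{remark}

\section{Rhombic Designs for arbitrary \texorpdfstring{$K$}{K}}\label{s:more}
The expansion \eqref{eq:expansion} also answers two questions left open in \cite{GHRS}. Let $M$ be the optimal information matrix. Write $m_0$ for its upper left entry, and $\mu_1,\mu_2$ for the eigenvalues of its lower block on $\one^\perp$ and on $\one$. By \eqref{eq:expansion}, the corresponding quantities for $\Gamma$ are $c_0$ and $g_i=(c_i-c_0)/K$ for $i=1,2$. Thus
\begin{equation}\label{eq:eigen}
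\frac1{m_0}=pd_0-c_0,\qquad \frac1{\mu_1}=pa-g_1,\qquad \frac1{\mu_2}=pb-g_2 .
\end{equation}
We always have $c_1\le0$, because $c_1>0$ would confine the zeros of $\psi$ in $\X$ to the line $\RR\one$. Together with $c_0,c_2\ge0$ this gives
\begin{equation}\label{eq:signs}
g_1\le0,\qquad g_1\le g_2 .
\end{equation}
Every design satisfies $\tr(DM(\xi))=1$, so $\tr(\Gamma M)=0$. Moreover, the trace $\tau=(K-1)\mu_1+\mu_2$ of the lower block satisfies $Km_0-\tau=K\tr(JM)\ge0$, with equality if a vertex design is optimal.

\subsection{The remaining orbit}

\begin{thm}\label{t:dichotomy}
A $D$-optimal rhombic design has an interior design point if and only if $\Delta>0$.
\end{thm}

\begin{proof}
By Corollary~\ref{c:sign}, it remains to show $\Delta\le0$ when a design on $\mathcal O_{\tilde K}(1)$ is optimal, and we may assume $a,b>0$. On this orbit $(\one^Tx)^2\le1$, so $\mu_2\le m_0/K$. Since $\tau=Km_0$, it follows that $\mu_1\ge\mu_2$. With $g_1\le0$ and $\tr(\Gamma M)=0$ we obtain
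\[
(K-1)g_1\mu_1^2+g_2\mu_2^2\le\mu_2\bigl((K-1)g_1\mu_1+g_2\mu_2\bigr)=-\mu_2c_0m_0\le0 .
\]
Now use $1/y\ge2\mu-\mu^2y$, valid for $y>0$, with $(y,\mu)=(pa,\mu_1)$ and $(pb,\mu_2)$. By \eqref{eq:eigen},
\[
\frac{K-1}{pa}+\frac1{pb}\ge(K-1)(\mu_1-g_1\mu_1^2)+(\mu_2-g_2\mu_2^2)\ge Km_0\ge\frac K{pd_0},
\]
which is $\Delta\le0$.
\end{proof}

\subsection{Existence}
The next statement is \cite[Conjecture 6.1]{GHRS}, with additional information on the support.

\begin{thm}\label{t:existence}
If $K$ is even, or if $K$ is odd and $d_2\le d_1/2$, then some rhombic design supported on $\mathcal O_0(t)\cup\mathcal O_{\tilde K}(t)$, for a suitable $t\in(0,1]$, is $D$-optimal.
\end{thm}

\begin{proof}
Let $\rho$ be the value of $\bar x^2$ on $\mathcal O_{\tilde K}(1)$, so $\rho=0$ for even $K$ and $\rho=1/K^2$ for odd $K$. We claim that $\rho\le\mu_2/\tau\le1$. Only the lower bound for odd $K$ needs proof, and it is equivalent to $\mu_1\le p\mu_2$. The hypothesis $d_2\le d_1/2$ says that $b\le pa$, and \eqref{eq:signs} gives $-g_2\le-pg_1$. Hence
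\[
\frac1{\mu_2}=pb-g_2\le p(pa-g_1)=\frac p{\mu_1},
\]
as claimed.

Choose $w\in[0,1]$ with $w+(1-w)\rho=\mu_2/\tau$, and $t\in(0,1]$ with $t^2=\tau/(Km_0)$. Let $\nu$ be the mixture of the uniform distributions on $\mathcal O_0(t)$ and $\mathcal O_{\tilde K}(t)$ with weights $w$ and $1-w$. By symmetry, $N=m_0\sum_x\nu(x)f(x)f(x)^T$ has the pattern \eqref{eq:D}, with upper left entry $m_0$. Its lower block has trace $m_0Kt^2=\tau$ and the eigenvalue $m_0Kt^2(w+(1-w)\rho)=\mu_2$ on $\one$. So $N=M$.

The weights $\xi(x)=m_0\sigma^2(x)\nu(x)$ are constant on each orbit and sum to $\tr(DN)=\tr(DM)=1$. They define a rhombic design with $M(\xi)=N=M$.
\end{proof}

\section{Discussion}\label{s:discussion}
The proof is short because of the basis $q_0,q_1,q_2$. Two coefficients of $\psi$ in this basis are values of $\psi$, and one move away from a design point shows that the third is non-negative as well. This replaces both the case distinction on supporting orbits and the recursion over affine subspaces in \cite{GHRS}. Section~\ref{s:main} never computes the information matrix of a rhombic design, and it does not use invariance of the design itself. The computer algebra disappears because the equation $h(\gamma)=0$ need not be solved: the sign of $h(0)$ follows from $\gamma\ge0$.

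Several ingredients are borrowed. The formulation through $\Gamma$ and $\psi$ is that of \cite{GHRS}. The sign reversal in the proof of Theorem~\ref{t:main} is a form of their comparison of neighbouring orbits, and $\tr(JM)>0$ in Corollary~\ref{c:sign}(ii) is their comparison of diagonal entries. Deducing symmetry from uniqueness of the optimal information matrix is standard, see \cite{Pukelsheim}. So are complementary slackness, which underlies the last step of Theorem~\ref{t:main}, and the reweighting of a design by the variance function.

For odd $K$ and $d_2>d_1/2$, Theorem~\ref{t:dichotomy} still gives the type of an optimal rhombic design whenever there is one. We have not determined here for which of these parameters one exists.

\end{document}
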